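# A SHORT CONVERGENCE PROOF FOR PROJECTED PSEUDO-TRANSIENT CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Kelley, Liao, Qi, Chu, Reese, and Winton for projected pseudo-transient continuation. The hypotheses are theirs: a convergent trajectory, a nearly nonexpansive projection, a stable and sufficiently contractive local iteration, a lower bound on the time steps, and a small initial step and small forcing terms. The proof consists of one linear identity, evaluated at three points. It covers inexact linear solves and capped time steps with no additional argument.

**Key words.** Pseudo-transient continuation, constrained dynamics, switched evolution relaxation, inexact Newton method

**AMS subject classifications.** 65H10, 65H20, 65L05

## 1. Introduction.

In this paper we simplify the proof of the main theorem of Kelley, Liao, Qi, Chu, Reese, and Winton [9, Theorem 2.1] on projected pseudo-transient continuation (Ψtc). The method computes the limit of a trajectory of a differential equation. It takes linearly implicit Euler steps, lengthens them as the residual falls, and projects each new point onto a constraint set.

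The analysis in [9] descends from that of Kelley and Keyes [8], which was extended to differential-algebraic equations in [1] and to nonsmooth equations in [4]; see [7] for a survey. Those papers divide the iteration into phases, in which the iterates first follow the trajectory and later converge locally. We keep that division. Two other papers are close to our local argument. Hundsdorfer [6] studied when a Rosenbrock step for a dissipative equation does not increase the distance to a steady state, and Deuflhard [3] analyzed Ψtc by way of contractivity.

The only earlier proof of the projected theorem that we know is the one in [9]. Its global phase compares Ψtc with the projected Euler method, compares that with Euler's method, and quotes the convergence theory for the latter. Its local phase treats Ψtc as a perturbation of a Newton-like step by means of a resolvent formula. It is written out for exact linear solves and uncapped time steps only. We use no intermediate integrator and quote no convergence result. Instead we rewrite the equation for the step relative to an arbitrary point $y$. Taking for $y$ a point on the trajectory, the steady state, and the Newton iterate gives the three estimates that the theorem needs.

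In the rest of this section we state the theorem. In § 2 we prove it, in a somewhat stronger form, and then compare the two proofs. In § 3, which is not needed for that proof, we remove one of the hypotheses when the constraint set is invariant under the flow.

### 1.1. The Projected Iteration.

Let $F:R^N\to R^N$, let $\Omega\subset R^N$, and let $u(t)$ solve

$$u'=-F(u),\qquad u(0)=u_0. \tag{1.1}$$

Given a map $\mathcal P:R^N\to\Omega$ and a matrix-valued function $H$, the iteration is

$$u_{n+1}=\mathcal P(u_n+s_n),\qquad \|(\delta_n^{-1}I+H(u_n))s_n+F(u_n)\|\le\eta_n\|F(u_n)\|. \tag{1.2}$$

The numbers $\eta_n\ge0$ are forcing terms in the sense of [2]. The iteration stops if $F(u_n)=0$, and we then regard the sequence as constant. Switched evolution relaxation (SER) updates the time step by

$$\delta_{n+1}=\min\left(\frac{\delta_n\|F(u_n)\|}{\|F(u_{n+1})\|},\delta_{max}\right)
\quad\text{or}\quad
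\delta_{n+1}=\min\left(\frac{\delta_0\|F(u_0)\|}{\|F(u_{n+1})\|},\delta_{max}\right), \tag{1.3}$$

where $0<\delta_{max}\le\infty$. The two formulas can differ when $\delta_{max}<\infty$, and we allow either. Matrix norms are induced by the vector norm.

**Assumption 1.1.**

1. *$F$ is locally Lipschitz continuous, $u(t)\in\Omega$ for all $t\ge0$, and $u(t)\to u^*$ as $t\to\infty$.*
2. *$\Omega$ is closed, and there are $M_{\mathcal P}\ge0$ and $\epsilon_{\mathcal P}>0$ such that*

$$\|\mathcal P(v)-y\|\le\|v-y\|+M_{\mathcal P}\|v-y\|^2\quad\text{if } y\in\Omega \text{ and } \|v-y\|\le\epsilon_{\mathcal P}. \tag{1.4}$$

In [9] the map $\mathcal P$ is assumed to be Lipschitz continuous. Its set of fixed points $\Omega$ is then closed, which is all that we need. Put

$$S(\epsilon)=\{z\mid \inf_{t\ge0}\|z-u(t)\|\le\epsilon\}.$$

**Assumption 1.2.**

1. *There are $M_H,\epsilon_H>0$ such that $\|H\|\le M_H$ on $S(\epsilon_H)$. For each $\epsilon>0$ there is $\bar\epsilon>0$ such that*

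$$\|F(z)\|>\bar\epsilon\quad\text{if } z\in S(\epsilon_H)\text{ and }\|z-u^*\|>\epsilon. \tag{1.5}$$

2. *There are $\epsilon_L,\beta>0$ and $r\in[0,1)$ such that, for all $z\in\Omega$ with $\|z-u^*\|\le\epsilon_L$, the matrix $H(z)$ is nonsingular and*

$$\|(I+\delta H(z))^{-1}\|\le(1+\beta\delta)^{-1}\quad\text{for all }\delta\ge0, \tag{1.6}$$

$$\|z-H(z)^{-1}F(z)-u^*\|\le r\|z-u^*\|. \tag{1.7}$$

We write

$$e_n=u_n-u^*,\qquad u^N_{n+1}=u_n-H(u_n)^{-1}F(u_n),\qquad e^N_{n+1}=u^N_{n+1}-u^*.$$

**Theorem 1.1** ([9, Theorem 2.1]). *Let Assumptions 1.1 and 1.2 hold, and let the time steps be given by (1.3). Suppose that for some $\delta^*$*

$$M_{\mathcal P}\epsilon_L/\beta<\delta^*\le\delta_n\quad\text{for all } n\ge0 \tag{1.8}$$

*and*

$$r<\big((1+M_{\mathcal P}\epsilon_L)-(1+\beta\delta^*)^{-1}\big)/2. \tag{1.9}$$

*If $\delta_0$ and $\sup_n\eta_n$ are small enough, then the iterates (1.2) converge to $u^*$, and there is $K>0$ such that for all large $n$*

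$$\|e_{n+1}\|\le\|e^N_{n+1}\|+K\|e_n\|(\eta_n+\delta_n^{-1}). \tag{1.10}$$

## 2. Convergence of Constrained Ψtc.

We use only one property of SER,

$$\delta_n\|F(u_n)\|\le h\equiv\delta_0\|F(u_0)\|. \tag{2.1}$$

We also use only one consequence of (1.9). Together with (1.8), it gives

$$r<\frac12\left(M_{\mathcal P}\epsilon_L+\frac{\beta\delta^*}{1+\beta\delta^*}\right)<\beta\delta^*\le\beta\delta_0 .$$

So $rM_H<\beta/2$ once $\delta_0\le1/(2M_H)$, a restriction that the proof in [9] also imposes. Theorem 1.1 therefore follows from the next theorem with $\gamma=\beta/8$.

**Theorem 2.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\gamma>0$ satisfy*

$$rM_H\le\beta-4\gamma. \tag{2.2}$$

*There are $\bar\delta,\bar\eta>0$ with the following property. If the time steps satisfy (1.8) and (2.1), $\delta_0\le\bar\delta$, and $\eta_n\le\bar\eta$ for all $n$, then the iterates (1.2) converge to $u^*$, and (1.10) holds for some $K$ and all large $n$. For a given $\gamma$, the numbers $\bar\delta$ and $\bar\eta$ do not depend on $r$, $M_{\mathcal P}$, or $\delta^*$.*

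*Proof.* Let $H_n=H(u_n)$, let $v_n=u_n+s_n$ be the new point before projection, and let $\xi_n=(\delta_n^{-1}I+H_n)s_n+F(u_n)$, so that $\|\xi_n\|\le\eta_n\|F(u_n)\|$. Rearranging the definition of $\xi_n$ shows that, for every $y\in R^N$,

$$(I+\delta_nH_n)(v_n-y)=u_n-y+\delta_n\big[H_n(u_n-y)-F(u_n)+\xi_n\big]. \tag{2.3}$$

We first fix the constants. The set $S(\epsilon_H)$ is compact and contains the closed ball of radius $\epsilon_H$ about $u^*$. On this set let $F$ have Lipschitz constant $L$, and let $\|F\|\le B$. We have $u^*\in\Omega$ because $\Omega$ is closed, and $F(u^*)=\lim_{t\to\infty}(u(t)-u(t+1))=0$.

Let $\rho=\min(\epsilon_H,\epsilon_{\mathcal P},\gamma\epsilon_L/\beta)$, and note that $\rho\le\epsilon_L$. By (1.4) and (1.8),

$$\|\mathcal P(v)-y\|\le(1+\gamma\delta^*)\|v-y\|\quad\text{if } y\in\Omega\text{ and }\|v-y\|\le\rho. \tag{2.4}$$

Choose $T\ge0$ so that $\|u(t)-u^*\|\le\rho/2$ for $t\ge T$, and take $\bar\epsilon$ from (1.5) with $\epsilon=\rho$. Put

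$$A=(L+M_H)(1+B)+B,\qquad C=A+2M_H+\gamma,$$

$$\mu=\min\left(1,\ \frac1{2M_H},\ \frac1\beta,\ \frac{2\gamma}{L},\ \frac\rho2\exp(-C(T+1))\right).$$

Our requirements on $\delta_0$ and $\eta_n$ are

$$\delta_0\le\mu,\qquad \delta_0\|F(u_0)\|\le\mu\bar\epsilon,\qquad \eta_n\le\mu. \tag{2.5}$$

*Global phase: $y$ on the trajectory.* We claim that $\|e_n\|\le\rho$ for some $n$. Suppose not, and let $t_n=\sum_{k<n}\delta_k$. We show by induction that

$$t_n\le T+1\quad\text{and}\quad\|u_n-u(t_n)\|\le R_n\equiv\mu\exp(Ct_n) \tag{2.6}$$

for all $n$, which is impossible because $t_n\ge n\delta^*$.

The case $n=0$ is clear. Assume (2.6) for $n$. Then $R_n\le\rho/2$, so $u_n\in S(\epsilon_H)$. Since $\|e_n\|>\rho$, we must have $t_n<T$, and (1.5) and (2.1) give $\delta_n\le h/\bar\epsilon\le\mu$. Hence $t_{n+1}\le T+1$, both $\delta_n$ and $\eta_n$ are at most $R_n$, and

$$\|u_n-u(t)\|\le R_n+B\delta_n\le(1+B)R_n\quad\text{for } t_n\le t\le t_{n+1}.$$

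Take $y=u(t_{n+1})$. By (1.1), the right side of (2.3) equals

$$u_n-u(t_n)+\int_{t_n}^{t_{n+1}}\big[F(u(t))-F(u_n)+H_n(u_n-y)+\xi_n\big]\,dt,$$

and so has norm at most $(1+A\delta_n)R_n$. Since $\delta_nM_H\le1/2$, the matrix $I+\delta_nH_n$ has an inverse of norm at most $1+2M_H\delta_n$. Therefore

$$\|v_n-y\|\le\exp\big((A+2M_H)\delta_n\big)R_n=\exp(-\gamma\delta_n)R_{n+1}. \tag{2.7}$$

This is less than $\rho$, so (2.4) gives $\|u_{n+1}-y\|\le R_{n+1}$. This completes the induction and proves the claim.

*Local phase: $y=u^*$.* Let $\|e_n\|\le\rho$. With $y=u^*$, the bracket in (2.3) is $H_ne^N_{n+1}+\xi_n$. By (1.7), (2.2), and (2.5), its norm is at most $(rM_H+L\eta_n)\|e_n\|\le(\beta-2\gamma)\|e_n\|$. So (1.6) gives

$$\|v_n-u^*\|\le\left(1-\frac{2\gamma\delta_n}{1+\beta\delta_n}\right)\|e_n\|\le(1-\gamma\delta^*)\|e_n\|, \tag{2.8}$$

where we used $\delta_n\ge\delta^*$ and $\beta\delta^*\le\beta\delta_0\le1$. By (2.4),

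$$\|e_{n+1}\|\le\big(1-(\gamma\delta^*)^2\big)\|e_n\|.$$

Thus all later iterates stay within $\rho$ of $u^*$, and they converge to $u^*$.

*Rate: $y=u^N_{n+1}$.* Again let $\|e_n\|\le\rho$. With $y=u^N_{n+1}$, the bracket in (2.3) is $\xi_n$, and $\|u_n-y\|\le2\|e_n\|$. So (1.6) gives

$$\|v_n-u^N_{n+1}\|\le\beta^{-1}(2\delta_n^{-1}+L\eta_n)\|e_n\|.$$

By (1.4) and (2.8),

$$\|e_{n+1}\|\le\|e^N_{n+1}\|+\|v_n-u^N_{n+1}\|+M_{\mathcal P}\|e_n\|^2 .$$

To bound the last term, multiply (1.6) by $\delta$ and let $\delta\to\infty$ to get $\|H_n^{-1}\|\le1/\beta$. Then (1.7) and (2.1) give

$$(1-r)\|e_n\|\le\|H_n^{-1}F(u_n)\|\le h/(\beta\delta_n).$$

Hence (1.10) holds with $K=\beta^{-1}\big(2+L+M_{\mathcal P}h/(1-r)\big)$. □

### 2.1. Remarks.

The proof is valid in any norm, and it shows that each linear system in (1.2) is nonsingular.

**2.1.1. Comparison with the Original Proof.** In the global phase, the induction (2.6) is the usual discrete Gronwall argument, applied to Ψtc itself. The one radius $R_n$ bounds the error, the time step, and the forcing term, so inexact solves need no separate treatment. The induction also controls the amplification of earlier errors by $\mathcal P$, which the standard theory of Euler's method does not address when $M_{\mathcal P}>0$.

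In the local phase, [9] arrives at the contraction factor

$$(1+M_{\mathcal P}\epsilon_L)\big(2r+(1+\beta\delta^*)^{-1}\big).$$

To conclude that this is less than one, one needs (1.9) with $(1+M_{\mathcal P}\epsilon_L)^{-1}$ in place of $1+M_{\mathcal P}\epsilon_L$. That condition implies (1.9), so we have proved both versions of the theorem.

Either version forces $r<\beta\delta_0$. In (2.3) the error of the local method is multiplied by $\delta_n$, and this is why the condition $rM_H<\beta$, which does not involve the time steps, is enough. For example, if $N=1$, $\Omega=R$, $M_{\mathcal P}=0$, $F(u)=u$, and $H=2$, then we may take $\beta=M_H=2$ and $r=1/2$. Theorem 2.1 applies, although (1.9) fails for every $\delta^*$.

**2.1.2. The Lower Bound on the Time Steps.** The proof uses $\delta_n\ge\delta^*$ only after showing that $u_n\in S(\epsilon_H)$. For such $u_n$, the second formula in (1.3) gives $\delta_n\ge\min(h/B,\delta_{max})$. With that formula, then, a positive lower bound is automatic. If also $M_{\mathcal P}=0$, as for the Euclidean projection onto a closed convex set, (1.8) can be omitted.

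## 3. Invariant Constraint Sets.

When $M_{\mathcal P}>0$, condition (1.8) bounds $\delta_0$ from below while the theorem bounds it from above. The two are compatible only if $M_{\mathcal P}$ is small enough. This limitation is part of the statement in [9]. It disappears if $\Omega$ is *invariant*, meaning that every solution of $z'=-F(z)$ that starts in $\Omega$ stays there for as long as it exists. An example is a closed smooth submanifold to which $F$ is tangent.

We use an idea familiar from projection methods for differential equations [5, § IV.4]: for a short step, the projection moves the point by at most a multiple of the local error. We count that movement as part of the linear residual.

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, let $\Omega$ be invariant, and let $rM_H<\beta$. There are $\bar\delta,\bar\eta>0$ with the following property. If the time steps satisfy (2.1) and $\inf_n\delta_n>0$, $\delta_0\le\bar\delta$, and $\eta_n\le\bar\eta$ for all $n$, then the iterates (1.2) converge to $u^*$, and (1.10) holds for some $K$ and all large $n$.*

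*Proof.* We keep the notation of § 2, with $\gamma=(\beta-rM_H)/4$ and $\delta^*=\inf_n\delta_n$. Let $D=2(L+M_H)+1$ and $c=1+3D(2+M_{\mathcal P}\epsilon_{\mathcal P})$. Fix $\sigma>0$ so that

$$\sigma\max(L,M_H,\beta)\le1/2,\qquad \sigma B<\epsilon_H/2,\qquad 2DB\sigma^2\le\epsilon_{\mathcal P},\qquad cL\sigma\le2\gamma.$$

Suppose that $u_n\in S(\epsilon_H/2)$ and $m_n\equiv\max(\delta_n,\eta_n)\le\sigma$. The solution $z$ with $z(0)=u_n$ stays in $\Omega\cap S(\epsilon_H)$ on $[0,\delta_n]$. The maximum $d$ of $\|z(t)-u_n\|$ on that interval satisfies $d\le\delta_n(\|F(u_n)\|+Ld)$, so $d\le2\delta_n\|F(u_n)\|$.

With $y=z(\delta_n)\in\Omega$, the right side of (2.3) equals

$$\int_0^{\delta_n}\big[F(z(t))-F(u_n)+H_n(u_n-y)+\xi_n\big]\,dt.$$

Hence $\|v_n-y\|\le2D\delta_nm_n\|F(u_n)\|\le\epsilon_{\mathcal P}$, and (1.4) gives $\|u_{n+1}-v_n\|\le(2+M_{\mathcal P}\epsilon_{\mathcal P})\|v_n-y\|$. Since $\|\delta_n^{-1}I+H_n\|\le3/(2\delta_n)$,

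$$\|(\delta_n^{-1}I+H_n)(u_{n+1}-u_n)+F(u_n)\|\le c\,m_n\|F(u_n)\|. \tag{3.1}$$

So the projected step is itself an unprojected step with forcing term $cm_n$.

Now choose a positive $\rho\le\min(\epsilon_H/2,\epsilon_{\mathcal P},\epsilon_L)$ with $M_{\mathcal P}\rho\le\gamma\sigma$. Define $T$, $\bar\epsilon$, and $\mu$ from this $\rho$ as in § 2, and impose (2.5) with $\min(\sigma,\mu/c)$ in place of $\mu$. In the proof of Theorem 2.1, only the two appeals to (2.4) have to be replaced.

In the global phase, $u_n\in S(\epsilon_H/2)$ and $m_n\le\min(\sigma,\mu/c)$. So (3.1) holds with $cm_n\le\mu$, and (2.7) holds with $u_{n+1}$ in place of $v_n$. This completes the induction.

In the local phase, $u_n\in S(\epsilon_H/2)$ again. If $\delta_n\le\sigma$, then (3.1) holds with $Lcm_n\le2\gamma$, so (2.8) holds with $u_{n+1}$ in place of $v_n$, and $\|e_{n+1}\|\le(1-\gamma\delta^*)\|e_n\|$. If $\delta_n>\sigma$, then (2.4) and (2.8) hold with $\sigma$ in place of $\delta^*$, and $\|e_{n+1}\|\le(1-(\gamma\sigma)^2)\|e_n\|$. Hence $u_n\to u^*$. The proof of (1.10) is unchanged. □

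## 4. Conclusions.

We have derived the convergence theorem for projected Ψtc, including its inexact and capped forms, from three substitutions in the identity (2.3). Under the remaining hypotheses of that theorem, the condition on the local iteration can be weakened to $rM_H<\beta$. When the constraint set is invariant, a fourth substitution shows that any positive lower bound on the time steps suffices.
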